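# Lower Bounds against Lattice Reduction for the Random Sparse Planted Vector Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a $\rho$-sparse vector is hidden, without noise, in a random $d$-dimensional subspace of $\mathbb R^n$. If its nonzero entries are signs, lattice reduction finds it at $n=d+1$, far below the low degree and Statistical Query (SQ) threshold $\rho^2d^2$. If they are Gaussian, lattice reduction is expected to fail [DH23]. The usual lower bounds cannot confirm this, because they do not tell the two cases apart.

We study algorithms with an oracle for lattice reduction at unlimited precision, applied to any matrix of efficiently computable polynomials in the exact data. Assuming hardness of low-noise Learning Parity with Noise (LPN), we prove the following for every $\delta>0$.

- For a sparse Gaussian vector and $n\le\rho^2d^{2-\delta}$, the oracle can be removed. A polynomial-time test that reads a noisy copy of the data and queries the oracle adaptively can be replaced by one that reads only the noisy copy.
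- For any distribution of entries with non-atomic mass $\rho\ge d^{-1+\delta}$, a fixed query reveals the planting with probability at most $\exp(-\rho d^{1-\delta})$. For a sparse vector, guessing $d$ zeros already achieves $(1-\rho)^d$.
- The SQ threshold $\rho^2d^2$ for sparse Gaussian vectors persists when the oracle is available.

For integer relation queries we need only binary LPN. For general lattices we use LPN over large fields.

## 1 Introduction

SQ and low degree lower bounds are weak evidence of hardness for noiseless problems. Ding and Hua [DH23] illustrate this with a sparse Rademacher vector planted in a random subspace. Their SQ bound extends to $n\approx\rho^2d^2$, yet the LLL-based algorithms of [ZSWB22, DK22] need only $O(d)$ samples.

They ask which frameworks capture such algorithms. They also propose the sparse Gaussian vector as the next case to study, expecting that its lack of integrality defeats lattice attacks.

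That expectation needs an argument. An attacker can run LLL on minors, resultants or other polynomials in the data, and can choose them after a statistical analysis. Integer relations among such quantities could arise even though the planted vector is not integral.

**Question 1.1.** Can one prove lower bounds against a class of algorithms that includes lattice attacks? For which planted vectors do these attacks help?

We give such lower bounds. Lattice queries stop helping once the continuous part of the distribution of entries has mass noticeably above $1/d$.

### 1.1 Models

Throughout, $d\to\infty$ and $d\le n\le d^{O(1)}$. All parameters may depend on $d$ and are known to the algorithms.

**Model 1.2 (Planted vector).** Let $\mu$ be a probability measure on $\mathbb R$. Independently draw a uniform unit vector $u\in\mathbb R^d$, a vector $x\sim\mu^{\otimes n}$, and a standard Gaussian matrix $G\in\mathbb R^{n\times d}$. Let $\mathcal P_\mu$ be the law of
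$$Z=xu^\top+G(I-uu^\top).$$

The column span of $Z$ contains $x=Zu$. Our main example is the *Bernoulli–Gaussian* law
$$\mathrm{BG}(\rho)=(1-\rho)\delta_0+\rho N(0,1/\rho).$$

**Problem 1.3 (Hypothesis testing).** Distinguish $\mathcal P_\mu$ from the law $\mathcal Q$ of a standard Gaussian matrix. The *advantage* of a test for $\mu$ is $\Pr_{\mathcal P_\mu}[\text{accept}]-\Pr_{\mathcal Q}[\text{accept}]$.

### 1.2 Lattice query framework

**Definition 1.4 (Lattice query).** A query of size $s$ consists of:

- a matrix $B$ of integer polynomials in $Z$, with $M\le s$ columns and at most $s$ rows;
- a rational $\lambda\in[0,1)$ of bit length at most $s$.

The entries of $B$ have degree at most $s$ and coefficients bounded by $2^s$. They are given by an arithmetic circuit with at most $s$ gates $+,-,\times$ and constants $0,1$.

The answer is the largest subspace $L\subseteq\mathbb Q^M$ maximizing
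$$\lambda\dim L-\operatorname{rank}\big(B(Z)|_L\big),$$
written in reduced echelon form. The rank is taken on the real span of $L$.

The rank is submodular in $L$. Hence maximizers are closed under sums, and the largest one exists.

A *relation query* has one row $(f_1,\dots,f_M)$ and $\lambda=0$. Its answer is the space of all rational relations $\sum_i c_if_i(Z)=0$. This includes exact zero tests, and therefore rank computations and linearization attacks.

To interpret general queries, give $\mathbb Z^M$ the quadratic form $\|c\|^2+4^b\|B(Z)c\|^2$. As the precision $b$ grows, $L\cap\mathbb Z^M$ has covolume $\Theta(2^{b\operatorname{rank}(B(Z)|_L)})$. The answers are thus the unusually dense sublattices that lattice reduction looks for.

Appendix A shows that one relation query detects an integral vector at $n=d+1$. It also shows that one general query detects a vector taking $K$ unknown real values at $n=Kd+1$.

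**Definition 1.5 (Lattice algorithm).** A *view* is a randomized map from $\mathbb R^d$ to strings of polynomial length, applied independently to each row of $Z$. We require that the view of a standard Gaussian row can be sampled in polynomial time, up to negligible error.

A *lattice algorithm* is a randomized polynomial-time algorithm that reads the view of $Z$ and makes adaptive lattice queries of polynomial size to the same, exact, $Z$.

The main example of a view is $Z+\sigma G'$ rounded to finite precision, where $G'$ is fresh Gaussian noise and, say, $\sigma=d^{-100}$. The computation on the view is arbitrary. It may include spectral methods, convex programs and LLL itself.

### 1.3 Hardness assumption

An LPN instance over a finite field $\mathbb F$ with noise rate $\eta$ is a pair $(H,Hw+e)$. Here $H\in\mathbb F^{n\times\lfloor d/2\rfloor}$ and $w$ are uniform. Each $e_i$ is independently zero with probability $1-\eta$, and is otherwise uniform among nonzero elements.

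**Assumption 1.6 (LPN with noise rate $\eta=\eta(d)$).** For every polynomially bounded $n$, polynomial-size circuits distinguish an LPN instance from a uniform pair with advantage only $d^{-\omega(1)}$.

- When only relation queries are allowed, we assume this for $\mathbb F=\mathbb F_2$.
- When general queries are allowed, we assume it for $\mathbb F=\mathbb F_{2^k}$, for every polynomially bounded $k\ge1$.

See [BFKL93, Ale03] for the binary assumption and [IPS09] for large fields. Both are believed to hold at $\eta=d^{-1+\delta}$ for every $\delta\in(0,1)$. We write
$$\rho_0=\eta\log^3d.$$

### 1.4 Our results

All four theorems are under Assumption 1.6.

**Theorem 1.7 (Lattice reduction does not help for sparse Gaussian vectors).** Let $\mu=\mathrm{BG}(\rho)$ and $n\le\rho^{3/2}/(\eta^2\log^{11}d)$. Fix any view. If a lattice algorithm has advantage $a$ for $\mu$, then a randomized polynomial-time algorithm that reads only the view has advantage at least $a-o(1)$ for $\mu$.

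This follows from a statement about arbitrary planted vectors.

**Theorem 1.8 (Tolerating outliers makes the oracle unnecessary).** Let $\mu$ be arbitrary, let $\eta\log^5d\le\varepsilon\le1$, and fix any view. Suppose a lattice algorithm has advantage $a$ for
$$\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon N(0,1).$$
Then a randomized polynomial-time algorithm that reads only the view has advantage at least $a-d^{-\omega(1)}$ for $\mu$.

Under $\mathcal Q$, the answer to a query is almost surely constant. We call it the *generic answer*.

**Theorem 1.9 (A single query).** Fix $C$. For all large $d$, the following holds for all $n,s\le d^C$ and all $\mu$. If the non-atomic part of $\mu$ has mass $\rho$, then every query of size $s$ satisfies
$$\Pr_{\mathcal P_\mu}[\text{the answer is not generic}]\le2^{-\lfloor\rho/\rho_0\rfloor}.$$

Recall that $\mathrm{VSTAT}(N)$ takes a function $\phi:\mathbb R^d\to[0,1]$. It returns the mean $m$ of $\phi$ under the law of one row (given $u$), with adversarial error at most $\max\{1/N,\sqrt{m(1-m)/N}\}$.

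**Theorem 1.10 (SQ hardness with lattice queries).** Let $\mu=\mathrm{BG}(\rho)$, and suppose
$$\log^2d\le t\le\frac{\rho^2d}{\log^5d},\qquad 1\le N\le\frac{\rho^2d^2}{t^2\log^9d}.$$
Consider a computationally unbounded test making $k$ adaptive queries, each either to $\mathrm{VSTAT}(N)$ or a lattice query of polynomial size to $Z$. For large $d$ and a suitable VSTAT oracle, its advantage is at most
$$k\big(2e^{-t}+2^{-\lfloor\rho/\rho_0\rfloor}\big).$$

**Implication.** Take $\eta=d^{-1+\delta}$. Theorem 1.7 then covers all $n\le\rho^2d^{2-3\delta}$. In this range, the noiseless sparse Gaussian problem is as hard for lattice algorithms as the noisy problem is for ordinary algorithms. The analogue for Rademacher entries is false, since one query succeeds with an empty view.

Theorem 1.9 is nearly tight. If $\mu$ has $K$ atoms, Lemma A.1 gives a non-generic answer with probability at least $(1-\rho)^{Kd+1}$. For constant $K$, the boundary for lattice queries is therefore $\rho=d^{-1+o(1)}$.

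For Theorem 1.10, the usual rate $\eta=d^{-1/2}$ suffices when $\rho\ge d^{-0.49}$. Constant advantage at $N=\rho^2d^{1.99}$ then requires $\exp(\Omega(d^{0.004}))$ queries. This answers the first open question of [DH23] in a model that includes the attack which motivated it.

### 1.5 Background and prior work

#### 1.5.1 Lattice algorithms in inference

Integer relation detection solves noiseless forms of discrete regression [GKZ21], phase retrieval [SZB21] and planted vector problems [ZSWB22]. The algorithm of [DK22] also handles discrete laws with irrational atoms. These methods are commonly described as brittle, but we know of no earlier lower bound for a general class containing them.

As $\lambda$ varies, the answers in Definition 1.4 form a Harder–Narasimhan filtration. Breuillard and de Saxcé [BdS21] show that such filtrations govern the asymptotic shape of lattices attached to almost every point of a manifold. Their work motivates our definition but is not used in the proofs.

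#### 1.5.2 Computational lower bounds

Low degree bounds at $\rho^2d^2$ are due to Mao and Wein [MW21]. General SQ bounds for singular hidden laws appear in [DKRS23]. Our SQ estimate uses the established method of [FGRVX17, DKS17]. The new part of Theorem 1.10 is the lattice oracle.

Cryptographic hardness for noisy hidden laws with many modes was proved in [BRST21, GVV22]. Those results do not address exact data.

#### 1.5.3 Notions of noise

Holmgren and Wein [HW21] use error-correcting codes to show that an algebraic attack can survive the resampling of part of its input. Theorem 1.8 excludes this behavior for planted vectors. The recent counterexample to the low degree method in [JV26] uses a non-Gaussian null distribution, so it lies outside Problem 1.3.

## 2 Preliminaries

### 2.1 Notations

We write $S\sim\mathrm{Bin}(\rho)$ for a subset of $[n]$ containing each index independently with probability $\rho$. For $S\subseteq[n]$ and $x\in\mathbb R^n$, let
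$$X_{S,x}=\{Z:\text{some unit vector }u\text{ has }(Zu)_i=x_i\text{ for all }i\notin S\},\qquad V_S=X_{S,0}.$$
For a nonzero polynomial $g$, let $g^{\rm top}$ be its homogeneous component of highest degree.

An integer polynomial is *efficient* if its degree and coefficient bit lengths are $d^{O(1)}$, and it has a description of polynomial length from which it can be evaluated at integer points in polynomial time.

Determinants of polynomial order with efficient entries are efficient. So are homogeneous components, by interpolation along $t\mapsto tZ$. By the Schwartz–Zippel lemma, evaluation at a random integer point tests an efficient polynomial for zero with error $2^{-\Omega(d)}$. The same method finds the rank of a matrix of efficient polynomials, together with a nonzero minor of that order.

### 2.2 Generic answers

Fix a query. For a nonempty set $X$ of matrices and $\lambda\in[0,1]$, put
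$$r_X(L)=\max_{Z\in X}\operatorname{rank}(B(Z)|_L),\qquad \Phi_X(\lambda)=\max_{L\subseteq\mathbb Q^M}\big(\lambda\dim L-r_X(L)\big).$$
We omit $X$ when it is all of $\mathbb R^{n\times d}$.

We have $\Phi_X\ge\Phi$ and $\Phi_X(0)=0$. Each $\Phi_X$ is a maximum of lines with integer intercepts and slopes in $\{0,\dots,M\}$. It is therefore affine between consecutive fractions of denominator at most $M$. Its right derivative at $\lambda<1$ is the largest dimension of a maximizer.

Under $\mathcal Q$, almost surely no nonzero integer polynomial vanishes at $Z$. Applying this to minors gives $r_{\{Z\}}=r$. So the generic answer is the largest maximizer for $r$.

**Definition 2.1.** A relation query *exposes* $S$ if, for some $x$, a nonzero polynomial in the rational span of its entries vanishes on $X_{S,x}$. Any other query *exposes* $S$ if, for some $x$, the functions $\Phi_{X_{S,x}}$ and $\Phi$ differ.

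**Lemma 2.2.** Let $Z\sim\mathcal P_\mu$ and $S=\{i:x_i\text{ is not an atom of }\mu\}$. Almost surely, all queries that do not expose $S$ receive their generic answers.

*Proof.* Condition on $S$ and $(x_i)_{i\notin S}$. The set $X=X_{S,x}$ is the image of the map $(u,x_S,G)\mapsto xu^\top+G(I-uu^\top)$.

Let $g$ be an integer polynomial that does not vanish on $X$. For some fixed $(x_S,G)$, it gives a nonzero analytic function of $u$ on the sphere. Hence, for almost every $u$, it gives a nonzero polynomial in $(x_S,G)$. These variables are independent and non-atomic, so $g(Z)\ne0$ almost surely.

There are countably many $g$. So, almost surely, the integer polynomials vanishing at $Z$ are exactly those vanishing on $X$. This settles relation queries, and gives $r_{\{Z\}}=r_X$ for all queries.

Now suppose $\Phi_X=\Phi$. Since $r_X\le r$, the generic answer is also a maximizer for $r_X$. Its dimension is the right derivative of $\Phi_X$, so it is the largest maximizer. ∎

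**Lemma 2.3.** If a nonzero polynomial $g$ in $p$ matrices vanishes on $X_{S,x}^p$, then $g^{\rm top}$ vanishes on $V_S^p$.

*Proof.* Take $Z_1,\dots,Z_p\in V_S$, with corresponding unit vectors $u_j$. Then $tZ_j+xu_j^\top\in X_{S,x}$ for all real $t$. Substitute these matrices into $g$ and take the coefficient of $t^{\deg g}$. ∎

## 3 Overview of techniques

### 3.1 From many relations to one identity

A query may have a different relation for each hidden set $S$. We replace all of them by one efficient polynomial that does not depend on $S$.

For relation queries this polynomial is a Wronskian. Any $m$ independent polynomials have a nonzero Wronskian whose derivatives each involve at most $\log_2m$ variables. This is the cone-closed basis principle of [FGS18], which we reprove.

A subspace contains a sparse vector as soon as one column of its basis does. At a matrix with $T$ such columns, every Taylor monomial of a relation must therefore involve all $T$ columns. For $T>\log_2m$, the Wronskian vanishes there.

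For general queries we use a determinant in many copies of the data, in the spirit of the blow-ups used for noncommutative rank [IQS17]. A random walk estimate bounds the number of copies.

### 3.2 From identities to LPN

An integer polynomial identity can be reduced modulo 2, where it becomes a distinguisher for LPN. Using a vanishing polynomial as a distinguisher is the idea behind algebraic natural proofs [FSV17, GKSS17]. Packing binary LPN instances into a larger ring is also familiar; see [LWYY24].

### 3.3 Adaptive queries

The view may determine $S$, so a bound for fixed queries does not suffice. We replace a small random set $R$ of rows by Gaussian rows.

Under the planted law, $R\subseteq S$. A useful query then yields an identity for $R$, which we can check because we know $R$. Under the null law, $R$ is independent of the data, and LPN makes that identity unlikely. So the text of a useful query already solves the testing problem, without its answer.

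## 4 From lattice queries to polynomial identities

**Definition 4.1.** A *witness* is a nonzero efficient polynomial $W(Z_1,\dots,Z_p)$ together with an integer $1\le T\le d/2$. It *kills* $S$ if it becomes the zero polynomial under the substitution
$$Z_j=[\,H_j\mid H_jU_j+E_j\,],\qquad j=1,\dots,p.$$
Here $H_j$, $U_j$ and $E_j$ have sizes $n\times(d-T)$, $(d-T)\times T$ and $n\times T$. Their entries are indeterminates, except that the rows of $E_j$ outside $S$ are zero.

A witness that kills $S$ kills every subset of $S$. Whether it kills a given set can be tested by random evaluation.

**Proposition 4.2.** Fix $C$, let $d$ be large, and let $n,s\le d^C$. Given a query of size $s$, a randomized polynomial-time algorithm computes the following, with error probability $2^{-\Omega(d)}$:

1. the generic answer;
2. a witness that kills every set exposed by the query.

For relation queries, $p=1$ and $T=O(\log d)$. For other queries, $p\le s^4$ and $T=1$.

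### 4.1 Witnesses for relation queries

List the homogeneous components of the entries of the query. There are at most $s(s+1)$ of them. Set
$$T=\lfloor\log_2(s(s+1))\rfloor+1,$$
and write $Z=[H\mid Y]$, where $Y$ has $T$ columns.

From the list, choose a basis $b=(b_1,\dots,b_m)$ of its span over the field $\mathbb Q(H)$. Independence is testable, since it is equivalent to $\det(b_i(H,Y^{(j)}))_{i,j}\ne0$ for separate copies $Y^{(j)}$ of the variables. If $m=0$, take $W=1$.

**Construction.** For $\alpha\in\mathbb N^{nT}$, let $v_\alpha=\partial_Y^\alpha b\in\mathbb Q(H,Y)^m$. At $Y=0$ these are, up to factorials, the coefficient vectors of $b$. Hence they have rank $m$.

Order the exponents by degree and then lexicographically. Let $\mathcal A$ consist of those $\alpha$ for which $v_\alpha$ is outside the span of the earlier vectors. Then $|\mathcal A|=m$, and
$$W=\det(v_\alpha)_{\alpha\in\mathcal A}\ne0.$$

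If $v_\alpha$ is a combination of earlier vectors, differentiating shows that $v_{\alpha+e_i}$ is a combination of vectors earlier than itself. So $\mathcal A$ is closed downward in the coordinatewise order. Consequently
$$\prod_i(\alpha_i+1)\le m\quad\text{and}\quad|\operatorname{supp}\alpha|\le\log_2m<T\qquad\text{for all }\alpha\in\mathcal A.\tag{4.1}$$

**Efficiency.** For any polynomial $f$,
$$\partial^\alpha f(Y)=\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom{\alpha}{\beta}\,[t^{|\alpha|}]\,f(Y+t\beta).$$
Indeed, the coefficient on the right is $\sum_{|\gamma|=|\alpha|}\beta^\gamma\partial^\gamma f/\gamma!$, and the finite difference in $\beta$ keeps only $\gamma=\alpha$. So each derivative satisfying (4.1) takes at most $m$ univariate interpolations.

We find $\mathcal A$ in increasing order. Call $\alpha$ a candidate if all its immediate coordinatewise predecessors have been found. There are polynomially many candidates, and while fewer than $m$ elements are known, each satisfies (4.1). The next element is the first candidate that increases the rank. Thus $W$ is efficient and can be found in randomized polynomial time.

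**Exposed sets are killed.** Suppose the query exposes $S$. By Lemma 2.3, a nonzero polynomial $g$ in the rational span of our list vanishes on $V_S$. Write $g=\sum_i c_i(H)b_i$ with $0\ne c\in\mathbb Q(H)^m$.

Let $A=HU+E$ as in Definition 4.1. If column $j$ of $Y$ is zero, then $[H\mid A+Y]$ maps $(-U_j,e_j)$ to $E_j$, where subscripts denote columns. This matrix therefore lies in $V_S$.

It follows that every $Y$-monomial of $g(H,A+Y)$ involves all $T$ columns of $Y$. By (4.1), $\partial^\alpha_Y g(H,A)=0$ for every $\alpha\in\mathcal A$. So $c(H)$ is a nonzero kernel vector of the matrix defining $W(H,A)$, and $W(H,A)=0$. This proves part 2 for relation queries.

### 4.2 Dense sublattices via copies of the data

Fix $B$ and a fraction $\lambda=a/b\in(0,1]$. Set $p=M^2b^2$ and $q=\lambda p$.

Given matrices $Z_1,\dots,Z_p$ and vectors $\xi_1,\dots,\xi_p\in\mathbb R^q$, let $K_{i,j}$ be the space of matrices $D\in\mathbb R^{M\times q}$ such that:

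- all columns after the $j$-th are zero;
- $B(Z_t)D\xi_t=0$ for every $t\le i$.

Let $\kappa(i,j)$ be the minimum of $\dim K_{i,j}$ over all choices, and put $\kappa(i,j)=0$ for $j\le0$. A random integer choice attains all these minima with high probability.

**Lemma 4.3.**

1. If every $Z_t$ lies in $X$, then $\dim K_{p,q}\ge p\,\Phi_X(\lambda)$.
2. $\kappa(p,q)<p\,\Phi(\lambda)+p/b$.
3. If $b=d^{O(1)}$, a subspace attaining $\Phi(\lambda)$ can be computed in randomized polynomial time.

*Proof.* For part 1, restrict to matrices whose columns lie in the real span of a subspace $L$. They form a space of dimension $q\dim L$. Each $t$ imposes at most $r_X(L)$ independent conditions on it.

For the other parts, fix an integer choice attaining all the minima. Let $L_{i,j}$ be the rational subspace formed by the $j$-th columns of rational elements of $K_{i,j}$. Then
$$\dim L_{i,j}=\kappa(i,j)-\kappa(i,j-1).$$

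Consider replacing $\xi_{i+1}$ by $e_j$, and $Z_{i+1}$ by a point where $B$ has rank $r(L_{i,j})$ on $L_{i,j}$. This is one admissible choice, so
$$\kappa(i+1,j)\le\kappa(i,j)-r(L_{i,j}).$$

Let $\Phi^*$ be the largest value of $\lambda\dim L-r(L)$ among $L=0$ and the $L_{i,j}$. The two displays give
$$\kappa(i+1,j)\le(1-\lambda)\kappa(i,j)+\lambda\kappa(i,j-1)+\Phi^*.$$
This also holds for $j\le0$, since $\Phi^*\ge0$.

Iterate, using $\kappa(0,j)=M\max(j,0)$. If $J$ is binomial with parameters $p$ and $\lambda$, so that $\mathbb EJ=q$, then
$$\kappa(p,q)\le p\Phi^*+M\,\mathbb E|q-J|\le p\Phi^*+\frac{M\sqrt p}{2}<p\Phi^*+\frac pb.$$
Since $\Phi^*\le\Phi(\lambda)$, part 2 follows.

Part 1 now gives $\Phi(\lambda)<\Phi^*+1/b$. Both $\Phi(\lambda)$ and $\Phi^*$ are multiples of $1/b$, so they are equal. To find a maximizer, compute all $L_{i,j}$ by linear algebra, compute $r(L_{i,j})$ by random evaluation, and return the best candidate. ∎

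### 4.3 Completing the proof of Proposition 4.2

**Generic answers.** Let $\lambda_-\le\lambda<\lambda_+$ be consecutive fractions of denominator at most $M$. Use Lemma 4.3 to find a maximizer $L$ at their midpoint.

The function $\Phi$ is affine on $[\lambda_-,\lambda_+]$, so the line associated with $L$ agrees with $\Phi$ on that interval. Thus $L$ is a maximizer at $\lambda$ whose dimension is the right derivative. It is the generic answer.

**Witnesses for the remaining queries.** For each reduced fraction $a/b\in(0,1]$ with $b\le M$, take the linear system defining $K_{p,q}$ at a random integer point. Select a nonzero minor of order $Mq-\kappa(p,q)$. Freeze the vectors $\xi_t$, and regard the minor as a nonzero polynomial in the $Z_t$.

Let $g$ be the product of these minors. It involves at most $M^4$ matrices. Take $W=g^{\rm top}$ and $T=1$.

Suppose $\Phi_X\ne\Phi$ for some $X=X_{S,x}$. Then $\Phi_X(a/b)\ge\Phi(a/b)+1/b$ at one of the listed fractions. By Lemma 4.3, $\dim K_{p,q}>\kappa(p,q)$ whenever all $Z_t\in X$. The corresponding minor then vanishes, and so does $g$.

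By Lemma 2.3, $W$ vanishes whenever all its arguments lie in $V_S$. Every real matrix $[H\mid HU+E]$ from Definition 4.1 lies in $V_S$, so $W$ kills $S$. ∎

## 5 Witnesses rarely kill random sets

**Proposition 5.1.** Fix $C$ and suppose Assumption 1.6 holds. For all large $d$, every witness from Proposition 4.2 and every $\rho\in[0,1]$ satisfy
$$\Pr_{S\sim\mathrm{Bin}(\rho)}[W\text{ kills }S]\le2^{-\lfloor\rho/\rho_0\rfloor}.$$

*Proof.* We may assume $\rho_0\le\rho$. Couple $S$ to contain $\lfloor\rho/\rho_0\rfloor$ independent $\mathrm{Bin}(\rho_0)$ sets. If $S$ is killed, all of them are killed. So it suffices to prove the bound $1/2$ at $\rho=\rho_0$.

Suppose this fails for infinitely many $d$. We build an LPN distinguisher with $W$ as advice. Let $\Delta=\max(1,\deg W)$.

**Passing to characteristic two.** Divide $W$ by the largest power of 2 that divides all its coefficients, and reduce modulo 2. The result $\overline W$ is nonzero, and it inherits every identity in Definition 4.1.

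We can evaluate $\overline W$ in polynomial time on inputs from $\mathbb F_{2^k}[\tau]$. Lift the inputs to $\mathbb Z[\omega,\tau]$, where $\omega$ represents a field generator. Interpolate the value of $W$, divide by the power of 2, and reduce. That power is part of the advice.

In both cases below, we pad the LPN matrix $H$ with uniform columns until it has $d-T$ columns. This amounts to padding the secret with zeros.

**Relation queries ($p=1$).** Let $k=\lceil\log_2(100\Delta)\rceil$ and $\mathbb F=\mathbb F_{2^k}$. For large $d$ we have $kT\le\log^3d$.

Suppose we receive a binary $H$ and $kT$ binary vectors. Either all are uniform, or all have the form $Hw+e$ with independent secrets and errors. Using a basis of $\mathbb F$ over $\mathbb F_2$, pack them into $Y\in\mathbb F^{n\times T}$.

In the first case $Y$ is uniform. In the second, $Y=HU+E$, and the rows of $E$ are independently nonzero with probability at most $kT\eta\le\rho_0$. Their index set is killed with probability more than $1/2$.

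The polynomial $\overline W$ might vanish at every binary $H$, so we perturb $H$. Since $|\mathbb F|>\Delta$, there is a matrix $H^*$ over $\mathbb F$ with $\overline W(H^*,\cdot)\ne0$. Include it in the advice, and put $H_\tau=H+\tau(H^*-H)$. Then
$$\overline W(H_\tau,Y)=\tau^jF(\tau,Y)$$
for some $j\ge0$ and some polynomial $F$, where $F(0,\cdot)$ is nonzero and has degree at most $\Delta$.

If the row support of $E$ is killed, then $F(\tau,H_\tau U+E)=0$. Setting $\tau=0$ gives $F(0,HU+E)=0$.

Draw a fresh uniform $Y'$. Accept if $\overline W(H_\tau,Y)$ vanishes at $\tau=0$ to strictly higher order than $\overline W(H_\tau,Y')$. For a uniform argument, the order equals its minimum $j$ with probability at least $0.99$.

So uniform inputs are accepted with probability at most $0.01$, and LPN inputs with probability at least $0.49$. A hybrid argument over the $kT$ vectors breaks binary LPN with advantage $\Omega(1/\log^3d)$, a contradiction.

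**Other queries ($T=1$).** Let $Q$ be the least power of 2 exceeding $\Delta$, and let $k=p\log_2Q+7$. Given $Z=[H\mid y]$ over $\mathbb F_{2^k}$, accept if
$$\overline W\big(Z,Z^{(Q)},\dots,Z^{(Q^{p-1})}\big)=0,$$
where powers are taken entrywise.

All exponents in $\overline W$ are below $Q$, so this substitution sends distinct monomials to distinct monomials. The result is a nonzero polynomial of degree below $Q^p$. A uniform $Z$ is therefore accepted with probability at most $2^{-7}$.

Raising to the power $Q$ is a field automorphism. It preserves the equation $y=Hw+e$ and the support of $e$. So an LPN instance is accepted whenever that support is killed, which has probability more than $1/2$. This is again a contradiction. ∎

## 6 Lower bounds for lattice algorithms

### 6.1 Proof of Theorem 1.9

Fix a witness for the query. The set $S$ of Lemma 2.2 has law $\mathrm{Bin}(\rho)$. Almost surely, a non-generic answer implies that $S$ is exposed, and hence killed. Apply Proposition 5.1. ∎

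### 6.2 Proof of Theorem 1.8

Let $\mathsf A$ be the lattice algorithm. Given the view of a matrix drawn from $\mathcal P_\mu$ or $\mathcal Q$, the new algorithm $\mathsf B$ proceeds as follows.

1. Draw $R\sim\mathrm{Bin}(\varepsilon)$. Replace the views of the rows in $R$ by views of fresh standard Gaussian rows.
2. Run $\mathsf A$ on the modified view. For each query, compute the generic answer and a witness by Proposition 4.2. Give $\mathsf A$ the generic answer.
3. Accept if some witness kills $R$. Otherwise return the output of $\mathsf A$.

This takes polynomial time. The subroutines fail with total probability $d^{-\omega(1)}$, which we ignore below. Let $Z$ be the exact matrix underlying the modified view. Let $\mathsf A^Z$ denote the run with true oracle answers and the same coins.

**Null case.** Given $R$, the matrix $Z$ is standard Gaussian. So $R$ is independent of the modified view, and hence of all queries and witnesses.

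Since $\varepsilon/\rho_0\ge\log^2d$, Proposition 5.1 and a union bound show that some witness kills $R$ with probability $d^{-\omega(1)}$. The true answers are almost surely generic. Therefore
$$\Pr[\mathsf B\text{ accepts}]\le\Pr_{Z\sim\mathcal Q}[\mathsf A^Z\text{ accepts}]+d^{-\omega(1)}.$$

**Planted case.** Now $Z\sim\mathcal P_{\mu_\varepsilon}$. Almost surely, its set $S$ of non-atomic entries contains $R$.

If some simulated query exposes $S$, its witness kills $S$ and hence $R$, so $\mathsf B$ accepts. Otherwise every simulated answer is correct by Lemma 2.2, which holds for all queries simultaneously. The simulation then coincides with $\mathsf A^Z$.

In both cases $\mathsf B$ accepts whenever $\mathsf A^Z$ does. Therefore
$$\Pr[\mathsf B\text{ accepts}]\ge\Pr_{Z\sim\mathcal P_{\mu_\varepsilon}}[\mathsf A^Z\text{ accepts}]-d^{-\omega(1)}.$$
Subtracting the two bounds proves the theorem. ∎

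### 6.3 Proof of Theorem 1.7

Set $\varepsilon=\eta\log^5d$. Comparing densities gives $\mu\ge\rho^{3/2}N(0,1)$ as measures. Hence
$$\chi^2(\mu_\varepsilon\,\|\,\mu)=\varepsilon^2\chi^2(N(0,1)\,\|\,\mu)\le\varepsilon^2\rho^{-3/2}.$$
By data processing and Pinsker's inequality,
$$d_{\rm TV}(\mathcal P_{\mu_\varepsilon},\mathcal P_\mu)\le\sqrt{n\varepsilon^2\rho^{-3/2}}\le\frac1{\sqrt{\log d}}.$$
So the given algorithm has advantage at least $a-o(1)$ for $\mu_\varepsilon$. Apply Theorem 1.8. ∎

### 6.4 Proof of Theorem 1.10

We use the following estimate, proved in Appendix B.

**Lemma 6.1.** In the setting of Theorem 1.10, fix a measurable $\phi:\mathbb R^d\to[0,1]$. Its standard Gaussian mean is a valid $\mathrm{VSTAT}(N)$ answer for all $u$ outside a set of measure $2e^{-t}$.

Let the VSTAT oracle return the Gaussian mean whenever it is valid. Fix the coins of the test. Under $\mathcal Q$, its queries and answers almost surely form one fixed transcript.

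Under $\mathcal P_\mu$, the test follows the same transcript unless one of these $k$ fixed queries receives a different answer. Lemma 6.1, Theorem 1.9 and a union bound give the result. ∎

## 7 Conclusion and discussions

Under LPN, lattice queries give no advantage for sparse Gaussian vectors, even when combined with arbitrary efficient processing of a noisy copy of the data. The following questions remain open.

- Theorem 1.7 is a reduction from the noisy problem. We have not proved that the noisy problem is hard for all polynomial-time algorithms.
- Our oracle uses integer polynomials and the limit of high precision. It does not cover transcendental features, or arbitrary uses of digits beyond those in the view. Can the noiseless problem be shown hard for all algorithms?
- Does binary LPN suffice for general lattice queries, as it does for relation queries?

## Appendix A. What lattice queries capture

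### A.1 Known attacks

The next lemma gives oracle versions of the attacks of [ZSWB22] and [DK22].

**Lemma A.1.** In each of the following cases, there is a query whose generic answer is $0$ and whose answer at $Z$ is nonzero.

1. The first $d+1$ entries of $x$ lie in $\alpha\mathbb Z$ for some real $\alpha$. Here a relation query suffices.
2. The first $Kd+1$ entries of $x$ take at most $K$ values.

The query depends only on $d$ and $K$.

*Proof.* Discard the other rows.

For part 1, let $f_i$ be $(-1)^i$ times the determinant of $Z$ without row $i$. These polynomials are linearly independent. Since $(f_i)_i$ is in the left kernel of $Z$, we have $\sum_ix_if_i(Z)=0$. This gives a nonzero rational relation unless $x=0$, in which case every $f_i(Z)$ vanishes.

For part 2, take $\lambda=1-1/K$ and
$$B=\det(Z^\top Z)I-Z\operatorname{adj}(Z^\top Z)Z^\top.$$
Generically, the kernel of $B$ is the column span of $Z$, so $r(L)=\min(\dim L,n-d)$. Since $\lambda<1$ and $\lambda n<n-d$, every nonzero $L$ has negative objective value.

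In the planted case, let $L$ consist of the vectors that are constant on the level sets of $x$. Either $x\ne0$ and $B(Z)x=0$, or $B(Z)=0$. So $L$ has objective value at least $1-\dim L/K\ge0$, and the answer is nonzero. ∎

### A.2 Finite precision

An actual call to LLL finds approximate relations. For the sparse Gaussian problem, polynomial precision already forces these to be exact, so they lie in the oracle's answer.

**Lemma A.2.** Let $n,s,h\le d^C$. Draw $Z$ from $\mathcal Q$, or from $\mathcal P_{\mathrm{BG}(\rho)}$ with $\rho\ge1/d$. There is $b=d^{O(1)}$ such that the following holds with probability $1-2^{-\Omega(d)}$. For every relation query $f$ of size $s$ and every integer vector $c$ with $\|c\|_\infty\le2^h$,
$$|\langle c,f(Z)\rangle|<2^{-b}\quad\Longrightarrow\quad\langle c,f(Z)\rangle=0.$$

*Proof.* Let $g$ be a nonzero integer polynomial of degree at most $\Delta$. At a uniform point of a cube $[-A,A]^m$ with $A\ge1$, we have
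$$\Pr[|g|<\zeta^\Delta]\le\Delta\zeta\qquad(0<\zeta<1).$$
To see this, induct on $m$. If $g$ has degree $j$ in the last variable, apply induction to its leading coefficient. The last variable lies within $\zeta$ of one of the $j$ roots with probability at most $j\zeta$.

In the planted case, condition on $S$ and write $Z=[H\mid HU+E]$, where $U=-u_{<d}/u_d$ and $E=x/u_d$. Discard an event of probability $2^{-\Omega(d)}$, so that $|u_d|\ge2^{-d}$ and all entries of $(H,U,E_S)$ are at most $4^d$ in absolute value.

On the remaining event, the joint density of $(H,U,E_S)$ is at most $2^{d^{O(1)}}$. Indeed, $U$ is multivariate Cauchy, each entry of $E_S$ has conditional density at most 1, and each row of $H$ has conditional density at most $1/|u_d|$.

The quantity $\langle c,f(Z)\rangle$ is an integer polynomial of degree at most $2s$ in these variables. There are $2^{d^{O(1)}}$ pairs $(f,c)$. Apply the first bound to each nonzero such polynomial and take a union bound, with a suitable $\zeta=2^{-d^{O(1)}}$. Under $\mathcal Q$, use the entries of $Z$ as the variables. ∎

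## Appendix B. Proof of Lemma 6.1

**Truncation.** Put $A=\log d/\sqrt\rho$. Obtain $\nu$ from $\mathrm{BG}(\rho)$ by moving the mass outside $[-A,A]$ to zero. This changes the law in total variation, and also its second moment, by $d^{-\omega(1)}$.

Let $h_j$ be the orthonormal Hermite polynomials, let $\hat\nu_j=\mathbb E_\nu h_j$, and define
$$\Gamma(c)=\sum_{j\ge1}\hat\nu_j^2c^j.$$
The odd coefficients vanish, and $|\hat\nu_2|=d^{-\omega(1)}$. For $0\le c<1$, Mehler's formula states
$$\sum_{j\ge0}c^jh_j(y)^2=(1-c^2)^{-1/2}e^{cy^2/(1+c)}.$$
With Jensen's inequality, it gives
$$\Gamma(c)\le(1-c^2)^{-1/2}e^{|c|A^2}\qquad(|c|<1).\tag{B.1}$$
Taking $c=A^{-2}$ in the formula gives $|h_j(y)|\le2A^j$ for $|y|\le A$. Since $|h_j(0)|\le1$, we obtain $|\hat\nu_j|\le3\rho A^j$ for $j\ge2$.

**Small overlaps.** Let $c_0=10\sqrt{t/d}$. For large $d$ we have $A^2c_0\le1/2$. Hence, for $|c|\le c_0$,
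$$\Gamma(c)\le\hat\nu_2^2+18\rho^2A^8c_0^4=O\!\left(\frac{t^2\log^8d}{\rho^2d^2}\right)=o(1/N).$$

**Large overlaps.** For independent uniform unit vectors $u,v$, the overlap $c=\langle u,v\rangle$ has density $O(\sqrt d)(1-c^2)^{(d-3)/2}$. When $|c|>c_0$, we have $|c|A^2\le dc^2/(200t)$. By (B.1),
$$\mathbb E\big[\Gamma(c)\mathbf 1_{|c|>c_0}\big]\le O(\sqrt d)\,e^{-dc_0^2/4}=O(\sqrt d)\,e^{-25t}.$$

**Mixtures.** Let $\mathcal U$ be a subset of the sphere of measure at least $e^{-t}$. Let $D_{\mathcal U}$ be the law of one row when the hidden law is $\nu$ and $u$ is uniform in $\mathcal U$.

Smooth the row by $z\mapsto\theta z+\sqrt{1-\theta^2}\,g$, where $g$ is standard Gaussian and $0<\theta<1$. For fixed $u$, the smoothed law has density $\sum_j\theta^j\hat\nu_jh_j(\langle z,u\rangle)$ relative to $N(0,I)$. Two such densities have inner product $1+\Gamma(\theta^2\langle u,v\rangle)$.

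Let $\theta\to1$. Since $\chi^2$ is lower semicontinuous under weak convergence,
$$\chi^2(D_{\mathcal U}\,\|\,N(0,I))\le\mathbb E_{u,v\in\mathcal U}\,\Gamma(\langle u,v\rangle)\le o(1/N)+O(\sqrt d)\,e^{-23t}=o(1/N).\tag{B.2}$$

**Conclusion.** Let $m_0$ and $v_0$ be the Gaussian mean and variance of $\phi$, and let $m_u$ be its planted mean. Suppose $m_0$ is an invalid answer for $u$, and put $\gamma=|m_u-m_0|$. Then $\gamma>1/N$, and
$$v_0\le m_0(1-m_0)\le m_u(1-m_u)+\gamma<2N\gamma^2.$$
So $\gamma>\gamma_0:=\max\{1/N,\sqrt{v_0/(2N)}\}$. After truncation, the gap is still at least $\gamma_0/2$.

If the invalid $u$ had measure above $2e^{-t}$, the gap would have constant sign on a set $\mathcal U$ of measure at least $e^{-t}$. Cauchy–Schwarz and (B.2) would then give
$$\gamma_0^2/4\le v_0\cdot o(1/N)=o(\gamma_0^2),$$
a contradiction. ∎
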